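\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\F{\mathbb{F}}
\def\Fc{\mathcal{F}}
\def\Ec{\mathcal{E}}
\def\Cc{\mathcal{C}}
\def\Ic{\mathcal{I}}
\def\Lc{\mathcal{L}}
\def\Uc{\mathcal{U}}
\def\Zc{\mathcal{Z}}
\def\one{\mathbf{1}}

\title{Screening a privately known shutdown risk under moral hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How should a principal contract with an agent who knows more than she does about the risk that production will be shut down? We take up this question in the Holmström--Milgrom model with an exogenous shutdown time, exponential utilities and a quadratic effort cost. The agent privately knows the shutdown intensity, which is one of finitely many deterministic curves. He may both misreport it and deviate from the recommended effort. We show that the screening problem over all path-dependent contracts with bounded efforts is equivalent to a convex program. Public lotteries have no value and there is at most one optimal menu. In it, every type works at least as hard as under moral hazard alone, and never harder than in the first best. Menus of linear contracts stay a positive distance from the value, unless the full-information menu is itself incentive compatible. We prove that the optimal menu exists, and depends only on the output path and the shutdown date, in two cases: when agents can only overstate their risk, and when there are two ordered types and a positive surplus.
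\end{abstract}

\section{Introduction}

The parties to a shutdown clause seldom know the same things about the event they are insuring. The manager of a plant is better placed than its owner to judge whether it would survive a lockdown or the loss of a supplier. Once his pay depends on the date at which production stops, he has a reason to misstate this risk. The owner must then use a single contract to elicit his information, to share the risk and to make him work.

Martin and Villeneuve \cite{MV} added an exogenous shutdown time to the model of Holmström and Milgrom \cite{HM}. When its intensity is constant and commonly known, they find that incentives and insurance separate. The agent receives the usual share of output, provides the usual effort, and is paid a further amount that is linear in the lifetime of the project. Their Remark 2.1 leaves open the case of hidden information about the intensity, which is the subject of this paper.

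The obstacle is that an agent who lies will also adjust his effort. The usual approach in continuous time extends the method of \cite{San,CPT} by following one continuation value for each type. Cvitanić, Wan and Yang \cite{CWY}, Hernández Santibáñez, Possamaï and Zhou \cite{HPZ}, and Alonso Alvarez, Ekren and Huang \cite{AEH} do so for two types. They obtain state-constrained Hamilton--Jacobi--Bellman equations, which in general have to be solved numerically. With exponential utility and private information about ability, Sung \cite{Sung} and Packham \cite{Pac} obtain menus of linear contracts under additional assumptions, and in \cite{Pac} the effort of the imitated type is distorted downwards. Static models with both frictions are studied in \cite{GM,CCS}. In these works the private information concerns the cost or the effect of effort. Here it concerns an event that the agent cannot influence, and this changes both the method and the answer.

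We obtain the following results for any finite number of types. The first three need no ordering of the types and no regularity condition on the prior.
\begin{enumerate}
\item The problem, with all joint deviations in report and effort, is equivalent to a convex program. Public lotteries have no value, and there is at most one optimal menu (Theorem \ref{th:main}).
\item In an optimal menu, the effort of every type lies between the Holmström--Milgrom level and the first-best level, at almost every date and history. Whether or not an optimal menu exists, the value is approached by menus with this property (Theorem \ref{th:main}).
\item Unless the full-information menu is incentive compatible, the principal loses a positive amount by using linear contracts, and also by asking all types for the Holmström--Milgrom effort (Theorem \ref{th:lin}). With constant intensities and unrestricted reports, the separation found in \cite{MV} therefore survives only on the boundary between the two regimes of that paper.
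\item The optimal menu exists, and is a function of the output path and the shutdown date, if agents can only overstate their risk. The same holds for two ordered types with unrestricted reports and a positive surplus (Theorem \ref{th:ex}). We do not prove existence in general.
\end{enumerate}

Writing contracts in units of utility to make constraints linear is a classical device, in moral hazard \cite{GH} and in the screening of insurance risks \cite{Sti,CS}. Here it has to be combined with a change of Brownian motion, after which the imitators' payoffs no longer involve the incentive slope. The bounds on effort come from mixing this Brownian motion with an independent one. Lotteries enter that argument only as an intermediate step, whereas Kršek and Possamaï \cite{KP} use them to obtain existence. The last result adapts the monotonicity method of Hu and Peng \cite{HP} for forward-backward equations. Screening is also known to strengthen incentives when principals compete for talent \cite{BT}; our principal has no competitor.

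Section \ref{sec:model} sets out the model. Section \ref{sec:red} derives the program and recovers the full-information benchmark. Section \ref{sec:main} contains the main results, and Section \ref{sec:ex} deals with existence. Two technical lemmas are proved in the Appendix.

\section{The Model}\label{sec:model}

\subsection{Probability setup}

Fix a horizon $T>0$. The agent has a type $i\in\{1,\dots,n\}$, of prior probability $\mu_i>0$, which he alone knows. For type $i$, the shutdown time $\tau$ has a continuous deterministic intensity $\lambda_i:[0,T]\to(0,\infty)$. The functions $\lambda_i$ are pairwise distinct. The law of $\tau\wedge T$ is
\[
P_i(dt)=p_i(t)\,dt+p_i(T)\,\delta_T(dt),\qquad
p_i(t)=\lambda_i(t)e^{-\int_0^t\lambda_i}\quad(t<T),\qquad p_i(T)=e^{-\int_0^T\lambda_i}.
\]
The $p_i$ are bounded above and away from zero. Integrals against $P_i$ are over $[0,T]$ unless indicated.

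Public information is described by a filtered space $(\Omega,\F,\P^0)$ that satisfies the usual conditions and carries an $\F$-Brownian motion $X$. The time $\tau$ is independent of $\Fc_T$ and is observed when it occurs. The output is $X_{t\wedge\tau}$. An \emph{effort} is a bounded $\F$-predictable process $a$. It replaces $\P^0$ by the measure $\P^a$ with density $\exp(\int_0^Ta\,dX-\frac12\int_0^Ta^2dt)$, and it costs $\kappa a_t^2/2$ per unit of time until $\tau\wedge T$, where $\kappa>0$.

A \emph{contract} consists of such a space, a real progressively measurable process $W$ and a recommended effort $a$. The agent is paid $W_{\tau\wedge T}$. The contract is \emph{classical} if $\F$ is the augmented filtration of $X$, so that the wage is a function of the stopped output path and of $\tau\wedge T$. Larger filtrations allow for public lotteries. The contract is \emph{linear} if
\[
W_t=\int_0^tz(s)\,dX_s+w(t)
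\]
for deterministic functions $z$ and $w$, with $z$ bounded. The dependence of $w$ on the shutdown date is arbitrary.

\subsection{Principal-Agent Problem}

The agent and the principal have utilities $-e^{-\gamma_Ax}$ and $-e^{-\gamma_Px}$, with $\gamma_A,\gamma_P>0$. We work with the opposites of their expected utilities:
\[
A_i(W,a)=\E^a\!\int e^{-\gamma_A\left(W_t-\frac\kappa2\int_0^ta_s^2ds\right)}P_i(dt),\qquad
C_i(W,a)=\E^a\!\int e^{-\gamma_P(X_t-W_t)}P_i(dt).
\]
Set $A_i(W)=\inf_aA_i(W,a)$. All types have the reservation wage $y_{PC}$, and we write $\bar v=e^{-\gamma_Ay_{PC}}$.

Let $\Ic$ be the set of pairs $(i,j)$, $i\ne j$, such that type $j$ is able to claim the contract of type $i$. The main case is that of \emph{unrestricted reports}, where $\Ic$ contains all pairs. Smaller sets describe partially verifiable information \cite{GL}. A menu of contracts $(W^i,a^i)_{i\le n}$ is \emph{admissible} if
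\[
A_i(W^i,a^i)=A_i(W^i)\le\bar v\quad\text{for all }i,\qquad A_j(W^i)\ge A_j(W^j)\quad\text{for all }(i,j)\in\Ic .
\]
Thus every type participates and obeys, and none gains by taking another contract and then choosing his effort freely. The principal's value is $-\Cc$, where
\[
\Cc=\inf\Big\{\sum_i\mu_iC_i(W^i,a^i):\ (W^i,a^i)_i\text{ admissible}\Big\}.
\]
We call this sum the cost of the menu.

\begin{Remark}
Each effort is bounded, but unlike \cite{MV} we impose no common bound on efforts and no moment condition on wages.
\end{Remark}

\section{Reduction of the screening problem}\label{sec:red}

We use the constants
\[
\beta=\frac{\gamma_P}{\gamma_A},\qquad r=\frac{\gamma_A\gamma_P}{\gamma_A+\gamma_P},\qquad c=\kappa\gamma_A,\qquad\alpha=\frac1\kappa-\gamma_A .
\]
An output share $z$ generates the flow of certainty-equivalent surplus
\[
s(z)=\frac z\kappa-\frac{z^2}{2\kappa}-\frac{\gamma_A}2z^2-\frac{\gamma_P}2(1-z)^2 .
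\]
Its maximizer and its maximum are
\[
Z^*=\frac{\gamma_P+\kappa^{-1}}{\gamma_P+\gamma_A+\kappa^{-1}},\qquad
s^*=\frac{\kappa^{-2}+\gamma_P\kappa^{-1}-\gamma_P\gamma_A}{2(\gamma_P+\gamma_A+\kappa^{-1})}.
\]
The Holmström--Milgrom effort is $Z^*/\kappa$ and the first-best effort is $1/\kappa$. The sign of $s^*$ distinguishes the two regimes of \cite{MV}. Finally, let
\begin{equation}\label{eq:gF}
g(z)=\gamma_Az-r,\qquad F(z)=-\frac\beta2g(z)^2-r\,s(z)=\frac r{2\kappa}(1-z)^2+\frac r2\Big(r-\frac1\kappa\Big),
\end{equation}
and $f(x,y)=x^{1+\beta}y^{-\beta}$. We have $0<g(Z^*)<g(1)$. The function $f$ is convex and homogeneous of degree one on $(0,\infty)^2$, and its convexity inequality is strict between points with different ratios $y/x$.

\subsection{Tackling the incentive constraints}

Let $B$ be a Brownian motion under a measure $\Q$. From now on $\E$ denotes expectation under $\Q$, and $\E_t$ conditional expectation at time $t$. We write $\Ec_t(h)=\exp(\int_0^th\,dB-\frac12\int_0^th^2ds)$, and $\Q^h$ for the measure with density $\Ec_T(h)$. Define
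\[
\Gamma^h_t=\Ec_t(h)\,e^{\frac c2\int_0^th_s^2ds},\qquad dH^Z_t=H^Z_t\big(g(Z_t)\,dB_t+F(Z_t)\,dt\big),\quad H_0^Z=1 .
\]
By \eqref{eq:gF} and $(1+\beta)r=\gamma_P$,
\begin{equation}\label{eq:H}
(H_t^Z)^{1+\beta}=\Ec_t\big((1+\beta)g(Z)\big)\exp\Big(-\gamma_P\int_0^ts(Z_l)\,dl\Big).
\end{equation}

\begin{Lemma}\label{lem:cv}
On the space of a contract, let $Z$ be bounded and predictable, and let $W$ and $u>0$ be related by
\begin{equation}\label{eq:W}
W_t=\int_0^tZ_s\,dX_s-\frac\alpha2\int_0^tZ_s^2\,ds-\frac1{\gamma_A}\log u_t .
\end{equation}
Put $B=X-\alpha\int_0^\cdot Z\,dt$ and $\Q=\P^{\alpha Z}$. Then, for all types $j$ and all bounded predictable $h$,
\[
A_j(W,Z/\kappa+h)=\E\int\Gamma^h_tu_t\,P_j(dt),\qquad C_j(W,Z/\kappa)=\E\int f(H^Z_t,u_t)\,P_j(dt).
\]
\end{Lemma}

\begin{proof}
The density of $\P^{Z/\kappa+h}$ with respect to $\Q$ on $\Fc_t$ is $\Ec_t(\gamma_AZ+h)$, and
$W_t=\int_0^tZ\,dB+\frac\alpha2\int_0^tZ^2ds-\gamma_A^{-1}\log u_t$. Multiply the density by the integrand of $A_j$. The terms in $Z\,dB$, $Z^2ds$ and $Zh\,ds$ cancel, which leaves $\Gamma^h_tu_t$. For $h=0$, the product of the density and $e^{-\gamma_P(X_t-W_t)}$ is
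\[
u_t^{-\beta}\exp\Big((1+\beta)\int_0^tg(Z)\,dB+\int_0^t\big(-\tfrac12\gamma_A^2Z^2-\gamma_P\alpha Z+\tfrac12\gamma_P\alpha Z^2\big)ds\Big).
\]
The last integrand equals $-\frac12(1+\beta)^2g(Z)^2-\gamma_Ps(Z)$, and \eqref{eq:H} concludes.
\end{proof}

The slope $Z$ has disappeared from the payoff of every type, whatever his deviation. This suggests taking $B$ as given. On Wiener space with its augmented filtration, let $\Zc$ be the set of bounded predictable processes. Let $\Uc_i$ be the convex cone of progressively measurable processes $u>0$ whose \emph{mass} $\int u_tP_i(dt)$ is almost surely equal to a finite constant, denoted $v_i(u)$. Set
\[
R_j(u)=\inf_{h\in\Zc}\E\int\Gamma^hu\,dP_j,\qquad J_i(u,Z)=\E\int f(H^Z,u)\,dP_i,\qquad J_i(u)=\inf_{Z\in\Zc}J_i(u,Z).
\]
We consider the following program in the variables $(u^i,Z^i)\in\Uc_i\times\Zc$:
\begin{equation}\tag{P}\label{P}
\begin{gathered}
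\text{minimize }\sum_i\mu_iJ_i(u^i,Z^i)\quad\text{subject to}\\
v_i(u^i)\le\bar v\ \text{ for all }i,\qquad R_j(u^i)\ge v_j(u^j)\ \text{ for all }(i,j)\in\Ic .
\end{gathered}
\end{equation}
Each $R_j$ is concave, so the feasible families $(u^i)$ form a convex set. It contains the constant family $u^i\equiv\bar v$, so the value of \eqref{P} is finite. Moreover,
\begin{equation}\label{eq:Qh}
\E\int\Gamma^hu\,dP_j=\E^{\Q^h}\!\int e^{\frac c2\int_0^th_s^2ds}\,u_t\,P_j(dt).
\end{equation}
Hence, if $u\in\Uc_j$, then $R_j(u)=v_j(u)$ and $h=0$ is the only minimizer. A deterministic integrable $u>0$ belongs to every $\Uc_j$. The same computation shows that a linear contract induces the effort $z/\kappa$, so linear contracts correspond to deterministic pairs $(u,Z)$.

A \emph{step process} is an element of $\Zc$ that is constant between the points of a finite deterministic grid. For $u\in\Uc_i$ the variable $\int u\,dP_j$ is bounded. Thus \eqref{eq:Qh} is continuous in $h$ for bounded convergence in measure, and the infimum defining $R_j(u)$ may be taken over step processes.

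\begin{Lemma}\label{lem:impl}
Every feasible point of \eqref{P} defines an admissible menu with the same cost and with efforts $Z^i/\kappa$. If the $Z^i$ are step processes, its contracts are classical.
\end{Lemma}

\begin{proof}
For each $i$, take the filtration of $B$, put $X=B+\alpha\int_0^\cdot Z^idt$ and $\P^0=\Q^{-\alpha Z^i}$, and define $W^i$ by \eqref{eq:W}. Lemma \ref{lem:cv} gives $A_j(W^i)=R_j(u^i)$, $A_i(W^i,Z^i/\kappa)=v_i(u^i)=R_i(u^i)$ and $C_i(W^i,Z^i/\kappa)=J_i(u^i,Z^i)$. If $Z^i$ is a step process, $B$ is recovered from $X$ by induction over the grid.
\end{proof}

The converse rests on a projection. We state it in the generality needed in Section \ref{sec:main}.

\begin{Lemma}\label{lem:proj}
Let $B$ be a Brownian motion in some filtration. In that filtration, let $Z$ and $\psi$ be bounded and predictable with $\psi\ge F(Z)$, and let $u>0$ be progressively measurable with $\E\int u\,dP_i<\infty$. Let
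\[
dH=H(dL+\psi\,dt),\qquad H_0=1,
\]
where $L$ is a continuous martingale with bounded bracket and $d\langle L,B\rangle=g(Z)\,dt$. Denote by a bar the optional projection on the filtration of $B$, and put $Z^\flat=\overline{HZ}/\bar H$. Then
\[
J_i(\bar u,Z^\flat)\le\E\int f(H,u)\,dP_i .
\]
If both sides are finite and equal, then $\psi=F(Z)$ and $Z=Z^\flat$ hold $dt\otimes\Q$-a.e., and $u/H=\bar u/\bar H$ holds $P_i\otimes\Q$-a.e.
\end{Lemma}

\begin{proof}
The increments of $B$ after $t$ are independent of the information at $t$. The projection of an adapted process at time $t$ is therefore also its conditional expectation given the whole path of $B$. Testing against stochastic integrals with respect to $B$ shows that the projection of $\int H\,dL$ is $\int\overline{Hg(Z)}\,dB$. Since $g$ is affine and $F$ is quadratic,
\[
d\bar H=\bar H\big(g(Z^\flat)\,dB+(F(Z^\flat)+\pi)\,dt\big),\qquad
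\pi=\overline{H\big[\psi-F(Z)+\tfrac r{2\kappa}(Z-Z^\flat)^2\big]}\Big/\bar H\ \ge0 .
\]
Thus $\bar H_t=H^{Z^\flat}_t\exp(\int_0^t\pi\,ds)$. By Jensen's inequality,
$f(H^{Z^\flat},\bar u)\le f(\bar H,\bar u)\le\overline{f(H,u)}$.
As $P_i$ charges $T$, equality after integration forces $\pi=0$. It also forces $u/H=\bar u/\bar H$, by strict convexity of $y\mapsto y^{-\beta}$ under the conditional weight $H/\bar H$.
\end{proof}

\begin{Lemma}\label{lem:conv}
Consider an admissible menu. Put $Z^i=\kappa a^i$, and define $u^i$ and $B^i$ as in Lemma \ref{lem:cv}. The projections $(\bar u^i,Z^{i\flat})$, viewed as functionals of $B^i$, form a feasible point of \eqref{P} whose cost is at most that of the menu. If the two costs are finite and equal, then $(u^i,Z^i)=(\bar u^i,Z^{i\flat})$.
\end{Lemma}

\begin{proof}
Restricting the deviations $h$ to the filtration of $B^i$ gives $R_j(\bar u^i)\ge A_j(W^i)$ for every $j$. Let $\zeta=\int\bar u^idP_i$. For $\delta\in\Zc$ with $|\delta|\le1$, obedience and \eqref{eq:Qh} give
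\[
\E\zeta=A_i(W^i)\le\E\int\Gamma^{\varepsilon\delta}\bar u^idP_i\le e^{cT\varepsilon^2/2}\,\E[\zeta\,\Ec_T(\varepsilon\delta)] .
\]
By Lemma \ref{lem:const}, $\zeta$ is constant. So $\bar u^i\in\Uc_i$ and $v_i(\bar u^i)=A_i(W^i)$, which proves feasibility. The rest is Lemma \ref{lem:proj} with $H=H^{Z^i}$. In the case of equality, $Z^i=Z^{i\flat}$ implies $H=\bar H$, and hence $u^i=\bar u^i$.
\end{proof}

\subsection{Contracting under a known risk}

Let $m_i=\int e^{-rs^*t}P_i(dt)$. By \eqref{eq:H}, the bound $s\le s^*$ and Hölder's inequality applied path by path, every $(u,Z)\in\Uc_i\times\Zc$ satisfies
\begin{equation}\label{eq:FI}
J_i(u,Z)\ge\E^{\Q^{(1+\beta)g(Z)}}\!\int e^{-\gamma_Ps^*t}u_t^{-\beta}P_i(dt)\ge m_i^{1+\beta}\,v_i(u)^{-\beta}.
\end{equation}
Equality holds when $Z=Z^*$ and $u_t$ is a constant multiple of $e^{-rs^*t}$. A principal who knew the type would therefore choose $u_t=\bar ve^{-rs^*t}/m_i$, that is,
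\[
W_t=y_{PC}+\frac{\log m_i}{\gamma_A}+Z^*X_t+\Big(\frac{\gamma_Ps^*}{\gamma_A+\gamma_P}-\frac\alpha2(Z^*)^2\Big)t .
\]
This is the contract of \cite{MV}. These contracts form the \emph{full-information menu}. It is admissible if and only if
\begin{equation}\label{eq:m}
m_j\ge m_i\qquad\text{for all }(i,j)\in\Ic .
\end{equation}

\section{Optimal contracting under hidden shutdown risk}\label{sec:main}

\subsection{Main results}

\begin{Theorem}\label{th:main}
For any number of types and any set $\Ic$, the following hold.
\begin{enumerate}
\item[(i)] The value of \eqref{P} is $\Cc$. Each $J_i(\cdot)$ is convex on $\Uc_i$, so \eqref{P} is a convex program in $(u^i)$.
\item[(ii)] The value $\Cc$ is approached by admissible menus of classical contracts whose efforts take values in $[Z^*/\kappa,1/\kappa]$.
\item[(iii)] There are processes $(\hat u^i,\hat Z^i)$, with $0<\hat u^i<\infty$ and $Z^*\le\hat Z^i\le1$, to which every minimizing sequence of \eqref{P} with slopes in $[Z^*,1]$ converges in measure.
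\item[(iv)] In any optimal menu, the contract of type $i$ is given by \eqref{eq:W} with $(u,Z)=(\hat u^i,\hat Z^i)$, evaluated along $B^i=X-\alpha\kappa\int_0^\cdot a^idt$, and $a^i=\hat Z^i/\kappa$. In particular there is at most one optimal menu in law, and its efforts satisfy
\[
\frac{Z^*}\kappa\le a^i_t\le\frac1\kappa\qquad dt\otimes\P^0\text{-a.e.}
\]
\end{enumerate}
\end{Theorem}

In (iii), the measures are $P_i\otimes\Q$ for $u^i$ and $dt\otimes\Q$ for $Z^i$. The main step of the proof improves any contract whose slope leaves $[Z^*,1]$, without making it more attractive to any type.

\begin{Lemma}\label{lem:rot}
Let $(u,Z)\in\Uc_i\times\Zc$ with $J_i(u,Z)<\infty$. There is $(u',Z')\in\Uc_i\times\Zc$ such that $Z^*\le Z'\le1$ and
\[
v_i(u')=v_i(u),\qquad R_j(u')\ge R_j(u)\ \text{ for all }j,\qquad J_i(u',Z')\le J_i(u,Z).
\]
The last inequality is strict unless $Z^*\le Z\le1$ a.e.
\end{Lemma}

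\begin{proof}
Write $g_t=g(Z_t)$, and define $\tilde Z_t\in[Z^*,1]$ by
\[
g(\tilde Z_t)=\tilde g_t:=\big(|g_t|\vee g(Z^*)\big)\wedge g(1).
\]
Let $\varrho=g/\tilde g$ where $|g|<\tilde g$, and $\varrho=\tilde g/g$ elsewhere, so that $|\varrho|\le1$. Let $b=\sqrt{(\tilde g^2-g^2)^+}$. Add an independent Brownian motion $B'$ and set
\[
\tilde B=\int\varrho\,dB+\int\sqrt{1-\varrho^2}\,dB',\qquad
H=H^Z\exp\Big(\int b\,dB'-\frac{1+\beta}2\int b^2dt\Big).
\]
Then $\tilde B$ is a Brownian motion. Conditioning on $B$ gives $\E\int f(H,u)\,dP_i=J_i(u,Z)$. Also $dH=H(dL+\psi\,dt)$, where
\[
L=\int g\,dB+\int b\,dB',\qquad d\langle L,\tilde B\rangle=g(\tilde Z)\,dt,\qquad\psi=F(Z)-\frac\beta2b^2 .
\]
Where $|g|<g(Z^*)$, we have $\tilde Z=Z^*$, and the first expression of $F$ in \eqref{eq:gF} gives
$\psi-F(\tilde Z)=r(s^*-s(Z))>0$.
Elsewhere $b=0$ and $|1-\tilde Z|\le|1-Z|$, with equality only if $\tilde Z=Z$, and we use the second expression of $F$. In all cases $\psi\ge F(\tilde Z)$, with strict inequality where $Z\notin[Z^*,1]$.

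Apply Lemma \ref{lem:proj} to $(\tilde B,\tilde Z,H,u)$, and call the result $(u',Z')$. The slope $Z'$ is a weighted average of $\tilde Z$, so it lies in $[Z^*,1]$. The mass of $u'$ is the conditional expectation of the mass of $u$, so it equals $v_i(u)$. The claims on $J_i$ follow from that lemma.

It remains to compare the $R_j$. Let $h$ be a step process in the filtration of $\tilde B$, and let $\tilde\Gamma^h$ be defined like $\Gamma^h$ with $\tilde B$ in place of $B$. Let $\Q'$ be the Girsanov measure under which $B$ and $B''=B'-\int h\sqrt{1-\varrho^2}\,dt$ are independent Brownian motions. Since $h^2\ge(\varrho h)^2$,
\[
\E\int\tilde\Gamma^hu'\,dP_j=\E\int\tilde\Gamma^hu\,dP_j\ge\E^{\Q'}\!\int\Gamma^{\varrho h}u\,dP_j .
\]
The process $\varrho$ is adapted to $B$. Induction over the grid of $h$ then shows that $B'$ and $h$ are adapted to $(B,B'')$. Conditionally on $B''$, the process $\varrho h$ is therefore an element of $\Zc$, and the right-hand side is at least $R_j(u)$.
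\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) The values agree by Lemmas \ref{lem:impl} and \ref{lem:conv}. Take two pairs $(u,Z)$, $(u',Z')$ and $\theta\in(0,1)$. Set
\[
u^\theta=(1-\theta)u+\theta u',\quad H^\theta=(1-\theta)H^Z+\theta H^{Z'},\quad\omega=\theta H^{Z'}/H^\theta,\quad Z^\theta=(1-\omega)Z+\omega Z' .
\]
As in Lemma \ref{lem:proj},
\begin{equation}\label{eq:mix}
H^\theta_t=H^{Z^\theta}_t\exp\Big(\frac r{2\kappa}\int_0^t\omega(1-\omega)(Z-Z')^2ds\Big).
\end{equation}
Hence
\begin{equation}\label{eq:two}
f(H^{Z^\theta},u^\theta)\le f(H^\theta,u^\theta)\le(1-\theta)f(H^Z,u)+\theta f(H^{Z'},u'),
\end{equation}
which proves that $J_i(\cdot)$ is convex.

(ii) By Lemma \ref{lem:rot}, we may start from a nearly optimal point of \eqref{P} with slopes in $[Z^*,1]$. Replace each $u^i$ by $(1-\varepsilon)u^i+\varepsilon\bar v$. This preserves feasibility and multiplies the cost by at most $(1-\varepsilon)^{-\beta}$. Now $(u^i)^{-\beta}$ is bounded, so the cost is continuous in $Z^i$ for bounded convergence in measure. Approximate $Z^i$ by step processes with values in $[Z^*,1]$. The constraints do not involve $Z^i$, and Lemma \ref{lem:impl} concludes.

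(iii) Take two minimizing sequences with slopes in $[Z^*,1]$. Denote their components of type $i$ by $(u_k,Z_k)$ and $(u_k',Z_k')$. Their mixtures with $\theta=1/2$ are feasible. The gaps in both inequalities of \eqref{eq:two} therefore tend to zero in $L^1(P_i\otimes\Q)$.

The variables $\sup_t|\log H_t^{Z}|$ are bounded in probability, uniformly over $Z$ with values in $[Z^*,1]$. Also $u^{\theta}_{k,T}\le\bar v/p_i(T)$. The first gap, taken at $t=T$, and \eqref{eq:mix} then give $Z_k-Z_k'\to0$ in measure. Consequently $H^{Z_k}/H^{Z_k'}\to1$, uniformly in probability.

The bounds on mass and cost show that $\log u_k$ and $\log u_k'$ are bounded in $P_i\otimes\Q$-probability. The second gap is a continuous function of $(H^{Z_k},u_k,H^{Z_k'},u_k')$ that vanishes only when $u_k/H^{Z_k}=u_k'/H^{Z_k'}$. So $\log u_k-\log u_k'\to0$ in measure.

Applied to subsequences of a single sequence, this shows that $(\log u_k,Z_k)$ is Cauchy in measure. Applied to two sequences, it shows that the limit is unique.

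(iv) By (i) and Lemma \ref{lem:conv}, the pairs $(u^i,\kappa a^i)$ of an optimal menu are functionals of $B^i$ and solve \eqref{P}. By Lemma \ref{lem:rot}, their slopes lie in $[Z^*,1]$. Apply (iii) to the constant sequence.
\end{proof}

\subsection{Model analysis}

Theorem \ref{th:main} says that private information about the shutdown never lowers effort. We now show that it raises effort, and rules out linear contracts, whenever it matters at all.

\begin{Theorem}\label{th:lin}
For any number of types and any set $\Ic$, the following are equivalent.
\begin{enumerate}
\item[(a)] The full-information menu is admissible, that is, \eqref{eq:m} holds.
\item[(b)] The value $\Cc$ is approached by admissible menus of linear contracts.
\item[(c)] The value $\Cc$ is approached by admissible menus in which every type exerts the effort $Z^*/\kappa$.
\item[(d)] $\hat Z^i=Z^*$ a.e.\ for every $i$.
\end{enumerate}
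\end{Theorem}

We first introduce multipliers, which will also serve in Section \ref{sec:ex}.

\begin{Lemma}\label{lem:lag}
There are $\eta_{ij}\ge0$, equal to zero outside $\Ic$, and $\nu_i\ge0$ such that
\[
\Lc(u)=\sum_i\mu_iJ_i(u^i)+\sum_{i,j}\eta_{ij}\big(v_j(u^j)-R_j(u^i)\big)+\sum_i\nu_i\big(v_i(u^i)-\bar v\big)
\]
has infimum $\Cc$ on $\prod_i\Uc_i$.
\end{Lemma}

\begin{proof}
A convex program with a finite value, finitely many inequality constraints and a strictly feasible point of finite cost has such multipliers \cite[Section 8.3, Theorem 1]{Lue}. The logarithmic scoring rule $u^i=\varepsilon(K-\log p_i)$ provides that point, for $K$ large and $\varepsilon$ small. Indeed $R_j(u^i)-v_j(u^j)=\varepsilon\int\log(p_j/p_i)\,dP_j>0$ when $i\ne j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lin}]
Let $\sigma=(1+\beta)g(Z^*)>0$. By \eqref{eq:H},
\begin{equation}\label{eq:Jstar}
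J_i(u,Z^*)=\E^{\Q^\sigma}\!\int e^{-\gamma_Ps^*t}u_t^{-\beta}P_i(dt),
\end{equation}
and $J_i(u)=J_i(u,Z^*)$ for deterministic $u$. The latter fact gives (b)$\Rightarrow$(c). The bound \eqref{eq:FI} gives (a)$\Rightarrow$(b). The projection of Lemma \ref{lem:conv} preserves a constant slope, so Theorem \ref{th:main}(iii) gives (c)$\Rightarrow$(d).

\smallskip
\emph{(d)$\Rightarrow$(b).} Take a minimizing sequence $(u_k,Z_k)$ with slopes in $[Z^*,1]$, along which $u_k^i\to\hat u^i$ and $H^{Z^i_k}\to H^{Z^*}$ a.e. Fatou's lemma gives $\sum_i\mu_iJ_i(\hat u^i,Z^*)\le\Cc$. For any slopes $Z^i\in\Zc$, feasibility and dominated convergence give
\[
\Cc\le\lim_k\sum_i\mu_iJ_i\big((1-\varepsilon)u_k^i+\varepsilon\bar v,Z^i\big)\le(1-\varepsilon)^{-\beta}\sum_i\mu_iJ_i(\hat u^i,Z^i).
\]
Hence $Z^*$ minimizes $J_i(\hat u^i,\cdot)$ for each $i$. Let $\zeta=\int e^{-\gamma_Ps^*t}(\hat u_t^i)^{-\beta}P_i(dt)$. Compare $Z^*$ with $Z^*+\varepsilon\delta/(\gamma_A+\gamma_P)$, where $|\delta|\le1$. Since $s'(Z^*)=0$, \eqref{eq:H} gives
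$\E^{\Q^\sigma}\zeta\le e^{K\varepsilon^2}\E^{\Q^{\sigma+\varepsilon\delta}}\zeta$.
By Lemma \ref{lem:const}, applied under $\Q^\sigma$, the variable $\zeta$ is constant. Therefore
\[
J_i(\hat u^i,Z^*)=\E\zeta\ge\int e^{-\gamma_Ps^*t}(\E\hat u^i_t)^{-\beta}P_i(dt).
\]
The deterministic functions $w_k^i(t)=\E u^i_{k,t}$ are feasible, because they have the same masses as $u_k^i$ and $\int w_k^i\,dP_j\ge R_j(u^i_k)$. They satisfy $\liminf_kw^i_k(t)\ge\E\hat u^i_t$ a.e. By the reverse Fatou lemma, the costs of the linear menus $((1-\varepsilon)w_k^i+\varepsilon\bar v,Z^*)$ have upper limit at most $(1-\varepsilon)^{-\beta}\Cc$. This proves (b).

\smallskip
\emph{(b)$\Rightarrow$(a).} For deterministic $u$,
\begin{equation}\label{eq:Ldet}
\Lc(u)=\sum_i\int\big[\mu_ie^{-\gamma_Ps^*t}(u^i_t)^{-\beta}+q_i(t)u^i_t\big]P_i(dt)-\bar v\sum_i\nu_i ,
\end{equation}
where $q_i=\nu_i+\sum_l\eta_{li}-\sum_j\eta_{ij}p_j/p_i$ is bounded. As $\Lc$ is bounded below, $q_i\ge0$ $P_i$-a.e.

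By (b), there is a deterministic feasible sequence $u_k$ whose cost tends to $\Cc$, and then $\Lc(u_k)\to\Cc$. The infimum of \eqref{eq:Ldet} is thus $\Cc$. It is obtained by minimizing under the integral, where the minimizer is
\[
w^i(t)=\big(\beta\mu_ie^{-\gamma_Ps^*t}/q_i(t)\big)^{1/(1+\beta)}\in(0,\infty].
\]
It follows that $u_k^i\to w^i$ a.e.\ along a subsequence. By Fatou's lemma $w^i$ is integrable, and $\Lc(w)=\Cc$. Note that $w^i$ is bounded away from zero.

We claim that each $q_i$ is $P_i$-a.e.\ constant. Otherwise there are $t_0\in(0,T)$ and a bounded function $\varphi$, vanishing on $[0,t_0)$, with $\int\varphi\,dP_i=0$ and $\int q_i\varphi\,dP_i>0$. For small $\varepsilon>0$, the process
\begin{equation}\label{eq:pert}
u^\varepsilon_t=w^i(t)+\varepsilon\varphi(t)\tanh B_{t_0}
\end{equation}
belongs to $\Uc_i$ and has the same mass as $w^i$. By \eqref{eq:Jstar},
\[
\mu_iJ_i(u^\varepsilon)\le\mu_iJ_i(w^i)-\varepsilon\,\E^{\Q^\sigma}[\tanh B_{t_0}]\int q_i\varphi\,dP_i+O(\varepsilon^2),
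\]
and the expectation is positive because $\sigma>0$. Next take $h\in\Zc$ and put $x=(\E^{\Q^h}\int_0^Th^2dt)^{1/2}$. Since $\tanh$ is odd and $1$-Lipschitz, $|\E^{\Q^h}\tanh B_{t_0}|\le\sqrt T\,x$. In \eqref{eq:Qh}, bound the exponential below by $1$ for $t<T$, and by $1+\frac c2\int_0^Th^2dt$ for $t=T$. This yields constants $K_1,K_2>0$, independent of $h$ and of small $\varepsilon$, such that
\[
\E\int\Gamma^hu^\varepsilon dP_j\ge\int w^idP_j-K_1\varepsilon x+K_2x^2\ge R_j(w^i)-\frac{K_1^2}{4K_2}\varepsilon^2 .
\]
Replacing $w^i$ by $u^\varepsilon$ thus brings $\Lc$ below $\Cc$. This contradiction proves the claim.

So $q_i$ is a positive constant and $w^i$ is a multiple of $e^{-rs^*t}$. We have $\Lc(u_k)\to\Lc(w)$, and Fatou's lemma applies to each term of \eqref{eq:Ldet}, so each term converges. In particular $\int u_k^idP_i\to\int w^idP_i$, and $u_k^i\to w^i$ in $L^1$ by Scheffé's lemma. Hence $w$ is feasible and optimal. The derivative of the cost along the feasible segment from $w$ to the constant family $\bar v$ is $-\sum_iq_i(\bar v-v_i(w^i))$. It must be nonnegative, so $v_i(w^i)=\bar v$ for all $i$. Thus $w$ is the full-information menu, and (a) holds.
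\end{proof}

\begin{Corollary}\label{cor}
Suppose that $n\ge2$, that the intensities are constant, that reports are unrestricted, and that
$\gamma_P\gamma_A\ne\gamma_P\kappa^{-1}+\kappa^{-2}$.
Then the infimum of the cost over admissible linear menus is strictly larger than $\Cc$. So is its infimum over admissible menus in which all types exert the Holmström--Milgrom effort.
\end{Corollary}

\begin{proof}
Integration by parts gives
\begin{equation}\label{eq:mi}
m_i=1-rs^*\int_0^Te^{-rs^*t}\,e^{-\int_0^t\lambda_i}\,dt .
\end{equation}
As $s^*\neq0$, the $m_i$ are distinct and \eqref{eq:m} fails.
\end{proof}

The perturbation \eqref{eq:pert} explains why incentives and insurance no longer separate. Screening forces the principal to share the shutdown risk inefficiently. She can ease this distortion after good performance and worsen it after bad performance. Under the measure that weights outcomes by the agent's marginal utility, $B$ has no drift, so no type gains to first order. Under the principal's own weights, moral hazard gives $B$ the drift $\sigma>0$, so she does gain.

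\section{Writing the optimal contract on the output}\label{sec:ex}

\subsection{Setting}

Two questions remain. The first is whether the limit $\hat u^i$ is feasible, since mass can be lost under convergence in measure. The second is whether the principal can compute $B$ from what she observes. This requires a strong solution of
\begin{equation}\label{eq:sde}
dB_t=dX_t-\alpha\hat Z^i_t(B)\,dt,\qquad B_0=0 ,
\end{equation}
which a bounded path-dependent drift does not guarantee, by Tsirelson's example \cite[Section IX.3]{RY}. We answer both questions under either of the following conditions.
\begin{enumerate}
\item[(H1)] Risk can only be overstated: $\lambda_j\le\lambda_i$ on $[0,T]$ whenever $(i,j)\in\Ic$.
\item[(H2)] There are two types, $\lambda_1\le\lambda_2$ on $[0,T]$, reports are unrestricted, and $s^*>0$.
\end{enumerate}

\subsection{The optimal menu}

\begin{Theorem}\label{th:ex}
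Under (H1) or (H2), $(\hat u^i,\hat Z^i)_i$ solves \eqref{P}, and equation \eqref{eq:sde} has a pathwise unique strong solution for each $i$. There is therefore exactly one optimal menu, and its wages and efforts are functions of the output path and the shutdown date.

Under (H2), the safe type $1$ receives his full-information contract up to an additive constant. The contract of the risky type $2$ is not linear. His effort lies in $[Z^*/\kappa,1/\kappa]$ and exceeds $Z^*/\kappa$ on a set of positive $dt\otimes\P^0$-measure.
\end{Theorem}

\begin{proof}
Steps 1 to 5 assume (H1).

\smallskip
\emph{Step 1: existence.} Fix $(i,j)\in\Ic$ and let $\ell_j=p_j/p_i$. By (H1), $\ell_j(t)\le\ell_j(T)$. For $h\in\Zc$, put $\chi_t=\ell_j(t)\exp(\frac c2\int_0^th^2ds)$, so that $\chi_t\le\chi_T$. For $u\in\Uc_i$, \eqref{eq:Qh} reads
\begin{equation}\label{eq:late}
\E\int\Gamma^hu\,dP_j=\E^{\Q^h}\Big[\chi_T\,v_i(u)-\int_0^T(\chi_T-\chi_t)\,u_t\,p_i(t)\,dt\Big].
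\end{equation}
Take a minimizing sequence as in Theorem \ref{th:main}(iii), along which $u^i_k\to\hat u^i$ a.e.\ and $v_i(u_k^i)\to v_i$ for all $i$. By Fatou's lemma, $\int\hat u^idP_i\le v_i$ a.s. Increase $\hat u^i_T$ so that the mass equals $v_i$. Fatou's lemma in \eqref{eq:late} shows that the resulting family is feasible. With the slopes $\hat Z^i$, its cost is at most $\Cc$, again by Fatou's lemma. So it solves \eqref{P}, and it coincides with $\hat u$ by Theorem \ref{th:main}(iii).

\smallskip
We now fix $i$ and write $u,Z,H,P,p,J$ for $\hat u^i,\hat Z^i,H^{\hat Z^i},P_i,p_i,J_i$. A solution of \eqref{P} minimizes $\Lc$. Therefore $(u,Z)$ minimizes
\begin{equation}\label{eq:Li}
J(u,Z)-\sum_j\eta_jR_j(u),\qquad\eta_j=\eta_{ij}/\mu_i ,
\end{equation}
among the pairs of $\Uc_i\times\Zc$ with mass $v_i$. From here on, $j$ runs over the types with $\eta_j>0$. Let $S_t=v_i-\int_0^tu\,p\,ds$. This process decreases to $S_T=u_Tp(T)>0$.

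\smallskip
\emph{Step 2: $u$ is bounded and $u_T$ is bounded away from zero.} Let $\varphi_t=S_t\one_{\{u_t>KS_t\}}$ for $t<T$, and $\varphi_T=-p(T)^{-1}\int_0^T\varphi\,p\,dt$. For small $\varepsilon>0$, the process $u-\varepsilon\varphi$ is positive and has mass $v_i$. By \eqref{eq:late}, $R_j(u-\varepsilon\varphi)\ge R_j(u)$. Hence $J(u-\varepsilon\varphi,Z)\ge J(u,Z)$. Differentiate at $0^+$, by dominated convergence on $[0,T)$ and by monotone convergence at $T$:
\[
\E\int_0^T\Big[\Big(\frac{H_t}{u_t}\Big)^{1+\beta}-\E_t\Big(\frac{H_T}{u_T}\Big)^{1+\beta}\Big]\varphi_t\,p(t)\,dt\ge0 .
\]
We have $u_T\le S_t/p(T)$, and \eqref{eq:H} gives $\E_tH_T^{1+\beta}\ge K_0H_t^{1+\beta}$ for some $K_0>0$. For $K$ large, the bracket is therefore negative wherever $\varphi_t>0$. So $u_t\le KS_t$ a.e., and consequently $S_T\ge v_ie^{-K}$.

\smallskip
\emph{Step 3: first-order conditions.} Let $(R^j,h^j)$ be given by Lemma \ref{lem:bsde}, and put $\Gamma^j=\Gamma^{h^j}$. Perturb $u$ by $\varepsilon\varphi$, where $\varphi=\delta u$ on $[0,T)$ for some $\delta\in\Zc$, and $\varphi_T$ is chosen to preserve the mass. By Step 2, $|\varphi|/u$ is bounded. By Lemma \ref{lem:bsde}(iii), we may differentiate \eqref{eq:Li} at $\varepsilon=0$. As $\delta$ is arbitrary, we obtain
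\begin{equation}\label{eq:foc}
\beta(H_t/u_t)^{1+\beta}+\sum_j\eta_j\ell_j(t)\Gamma^j_t=M_t\qquad P\otimes\Q\text{-a.e.},
\end{equation}
where $M$ is the continuous martingale whose terminal value is the left-hand side at $T$. Each $\Gamma^j$ is a submartingale and $\ell_j(t)\le\ell_j(T)$. So
\begin{equation}\label{eq:N}
N_t:=M_t-\sum_j\eta_j\ell_j(t)\Gamma^j_t\ge\beta\,\E_t\big[(H_T/u_T)^{1+\beta}\big],\qquad u_t=H_t(\beta/N_t)^{1/(1+\beta)} .
\end{equation}
In particular $\inf_tN_t>0$ a.s.

Next let $Y_t=\E_t\int_{[t,T]}f(H,u)\,dP$, and write $dY=-f(H,u)p\,dt+\vartheta\,dB$. Replacing $Z$ by $Z+\varepsilon\delta$ multiplies $H_t$ by $\exp(\varepsilon U_t+O(\varepsilon^2))$, where
\[
U_t=\int_0^t\delta\,\big[\gamma_A\,dB+(F'(Z)-\gamma_Ag(Z))\,ds\big].
\]
Put $\xi=\gamma_A\vartheta+Y(F'(Z)-\gamma_Ag(Z))$. Take $\delta=\operatorname{sign}\xi$ up to a stopping time that keeps $U$, $Y$ and $\int\vartheta^2dt$ bounded, and $\delta=0$ afterwards. Optimality and integration by parts give
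$0=\E\int Uf(H,u)\,dP=\E\int_0^T\delta\xi\,dt$. Thus $\xi=0$.

It follows that $\vartheta/Y$ is bounded, so $Y\le Y_0\Ec(\vartheta/Y)$. The supremum of $G=(1+\beta)Y/H$ therefore has moments of all orders. By Itô's formula,
\begin{equation}\label{eq:G}
dG=-(1+\beta)\Big(\frac Hu\Big)^\beta p\,dt-G\,\frac{F'(Z)}{\gamma_A}\,dB+G\Big(\frac{g(Z)F'(Z)}{\gamma_A}-F(Z)\Big)dt .
\end{equation}
Finally, multiply \eqref{eq:foc} by $u$, integrate over $[t,T]$ and condition at $t$. Using Lemma \ref{lem:bsde}(i), we get
\begin{equation}\label{eq:euler}
MS=\beta Y+\sum_j\eta_j\Gamma^jR^j .
\end{equation}

\smallskip
\emph{Step 4: monotonicity.} Regard $\Xi=(S,M,H,G,(\Gamma^j,R^j)_j)$ as an adapted functional of the Brownian path. Fix $t$. Let $B$ and $B'$ be two processes on $[0,t]$, defined on one space, each with a law equivalent to Wiener measure. Mark with a prime the quantities evaluated along $B'$, and let $\Delta$ denote unprimed minus primed. We claim that
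\begin{equation}\label{eq:D}
D_t:=\Delta G_t\,\Delta H_t-\Delta M_t\,\Delta S_t+\sum_j\eta_j\,\Delta\Gamma^j_t\,\Delta R^j_t\ge0\qquad\text{a.s.}
\end{equation}
Continue both paths after $t$ with the increments of one independent Brownian motion. Conditionally on the two initial segments, the relations of Step 3 hold on $[t,T]$ for both copies, with the same driving noise.

By \eqref{eq:G}, the drift of $GH'$ is
\[
-(1+\beta)(H/u)^\beta H'p+GH'\big[F(Z')-F(Z)-F'(Z)(Z'-Z)\big].
\]
The bracket is nonnegative, and $G_T=(1+\beta)(H_T/u_T)^\beta p(T)$. Hence
\[
G_tH'_t\le\E_t\int_{[t,T]}(1+\beta)(H/u)^\beta H'\,dP .
\]
Since $\int_{[t,T]}u'dP=S_t'$ is known at time $t$, \eqref{eq:foc} and Lemma \ref{lem:bsde}(ii) give
\[
M_tS'_t=\E_t\int_{[t,T]}Mu'\,dP\ge\E_t\int_{[t,T]}\beta(H/u)^{1+\beta}u'\,dP+\sum_j\eta_j\Gamma^j_tR'^j_t .
\]
By convexity and homogeneity, $f(H',u')\ge(1+\beta)(H/u)^\beta H'-\beta(H/u)^{1+\beta}u'$. These three inequalities yield
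\[
Y'_t\ge G_tH'_t-M_tS'_t+\sum_j\eta_j\Gamma^j_tR'^j_t .
\]
By \eqref{eq:euler}, this is an equality when the two copies coincide. Add the inequality with the copies exchanged and subtract the two equalities. The result is \eqref{eq:D}.

\smallskip
\emph{Step 5: pathwise uniqueness.} Let $B$ and $B'$ solve \eqref{eq:sde} on one filtered space, with the same Brownian motion $X$. Each is a Brownian motion under an equivalent measure. By Step 4 and continuity, $D\ge0$ on $[0,T]$ a.s.

Put $z=(Z,(h^j)_j)$. Use \eqref{eq:N} to eliminate $u$, \eqref{eq:euler} to compute $dM$, and \eqref{eq:sde} to replace $dB$. Both copies then satisfy an equation of the form
\[
d\Xi=\Sigma(\Xi,z)\,dX+b(t,\Xi,z)\,dt ,
\]
with $\Sigma$ affine in $z$ and $b$ of degree at most two in $z$. Stop both copies as soon as $N$ or a coordinate of $\Xi$ leaves $[1/k,k]$ for either of them. Almost surely, this does not happen before $T$ when $k$ is large. Up to that time, the coefficients of these polynomials are bounded and Lipschitz in $\Xi$.

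Let $\Lambda=1+|z|+|z'|$, so that $\int_0^T\Lambda^2dt<\infty$ a.s. With $K$ a constant that may change from line to line,
\[
|\Delta\Sigma|\le K\big(|\Delta z|+\Lambda|\Delta\Xi|\big),\qquad|\Delta b|\le K\Lambda\big(|\Delta z|+\Lambda|\Delta\Xi|\big).
\]
The drift of $|\Delta\Xi|^2$ is thus at most $K|\Delta z|^2+K\Lambda^2|\Delta\Xi|^2$. Since $S$ has finite variation, the Itô correction in $dD$ is
\[
-\gamma_A^{-1}\Delta\big(GF'(Z)\big)\,\Delta\big(Hg(Z)\big)-c\sum_j\eta_j\,\Delta(\Gamma^jh^j)\,\Delta(R^jh^j).
\]
Up to an error bounded by $K\Lambda|\Delta\Xi|(|\Delta z|+\Lambda|\Delta\Xi|)$, it equals
\[
-\frac r\kappa\,GH(\Delta Z)^2-c\sum_j\eta_j\Gamma^jR^j(\Delta h^j)^2 .
\]
The other drift terms of $D$ obey the same bound as this error. By Young's inequality, the drift of $D$ is at most $-\varepsilon_0|\Delta z|^2+K\Lambda^2|\Delta\Xi|^2$ for some $\varepsilon_0>0$.

Let $\Phi=|\Delta\Xi|^2+K_1D$, so that $\Phi\ge|\Delta\Xi|^2$. For $K_1$ large, its drift is at most $-|\Delta z|^2+K\Lambda^2\Phi$. Hence the stopped process
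\[
e^{-K\int_0^t\Lambda^2}\,\Phi_t+\int_0^te^{-K\int_0^s\Lambda^2}\,|\Delta z_s|^2ds
\]
is a nonnegative local supermartingale starting from zero, and it vanishes. Letting $k\to\infty$ gives $\Delta Z=0$ a.e., that is, $B=B'$.

Equation \eqref{eq:sde} has a weak solution by Girsanov's theorem. By the Yamada--Watanabe theorem \cite[Theorem IX.1.7]{RY}, pathwise uniqueness implies that every solution is the same adapted functional of $X$. The menu of Lemma \ref{lem:impl} is therefore classical. By Theorem \ref{th:main}(iv), every optimal menu coincides with it.

\smallskip
\emph{Step 6: the case (H2).} Drop the constraint that type $2$ must not imitate type $1$. The relaxed problem satisfies (H1). Let $(u^i,Z^i)$ be its solution and $v_i$ the masses. The process $u^1$ enters the remaining constraints only through its mass. By \eqref{eq:FI} and uniqueness, $u^1_t=v_1e^{-rs^*t}/m_1$ and $Z^1=Z^*$. By \eqref{eq:mi}, $m_1<m_2$.

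The dropped constraint reads $v_1m_2/m_1\ge v_2$. Suppose that it fails, and give both types the pair $(v_2e^{-rs^*t}/m_2,Z^*)$. The mass of type $2$ is unchanged, and that of type $1$ rises to $v_2m_1/m_2\le\bar v$. This family is feasible, and \eqref{eq:FI} shows that its cost is strictly lower, a contradiction.

The relaxed solution therefore solves the full problem, and Step 5 applies to it. Since $m_1<m_2$, condition \eqref{eq:m} fails. The contract of type $1$ is linear with slope $Z^*$. By Theorem \ref{th:lin}, the contract of type $2$ is not linear and $\hat Z^2$ is not a.e.\ equal to $Z^*$.
\end{proof}

\begin{Remark}
Outside (H1) and (H2), Theorems \ref{th:main} and \ref{th:lin} still hold, but we have not shown that $\Cc$ is attained. The only possible obstruction is a loss of mass in the limit $\hat u$. It corresponds to very large penalties on very unlikely events, as in Mirrlees \cite{Mir}.
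\end{Remark}

\section{Appendix}

Both lemmas are stated on Wiener space.

\begin{Lemma}\label{lem:const}
Let $\zeta\ge0$ be integrable. Suppose that, for some $K$, we have
$\E\zeta\le e^{K\varepsilon^2}\E[\zeta\,\Ec_T(\varepsilon\delta)]$
for all $\varepsilon\in(0,1)$ and all $\delta\in\Zc$ with $|\delta|\le1$. Then $\zeta$ is a.s.\ constant.
\end{Lemma}

\begin{proof}
Write $\E_t\zeta=\E\zeta+\int_0^t\phi\,dB$. Let $T_k\le T$ be the first time at which $|\int_0^t\operatorname{sign}\phi\,dB|+\int_0^t\phi^2ds$ reaches $k$, and take $\delta=-\operatorname{sign}\phi\,\one_{[0,T_k]}$. Then $\Ec_T(\varepsilon\delta)=1+\varepsilon\int_0^T\delta\,dB+O(\varepsilon^2)$ uniformly. The terms of first order give
$0\le\E[\zeta\int_0^T\delta\,dB]=-\E\int_0^{T_k}|\phi|\,dt$. So $\phi=0$.
\end{proof}

The next lemma uses two standard facts. A scalar BSDE with a bounded terminal value and a continuous driver bounded by $K(1+|z|^2)$ has a bounded solution $y$ \cite[Theorem 2.3]{Kob}; its martingale part is BMO, by Itô's formula applied to $e^{K'y}$ with $K'$ large. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale \cite[Theorem 2.3]{Kaz}.

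\begin{Lemma}\label{lem:bsde}
Let $u>0$ be bounded and progressively measurable, with $u_T$ bounded away from zero, and fix a type $j$. The equation
\[
dR=-u\,p_j\,dt-cRh\,dB+\frac c2Rh^2dt,\qquad R_T=u_Tp_j(T),
\]
has a solution with $\log R$ bounded and $\int h\,dB$ in BMO. Put $\Gamma=\Gamma^h$.
\begin{enumerate}
\item[(i)] $\Gamma$ is a submartingale of class (D), $\Gamma_tR_t=\E_t\int_{[t,T]}\Gamma u\,dP_j$, and $R_0=R_j(u)$.
\item[(ii)] If $(u',R',h')$ is another such triple, then $\Gamma_tR'_t\le\E_t\int_{[t,T]}\Gamma u'\,dP_j$.
\item[(iii)] If $\varphi$ is progressively measurable and $|\varphi|/u$ is bounded, then
\[
R_j(u+\varepsilon\varphi)=R_j(u)+\varepsilon\,\E\int\Gamma\varphi\,dP_j+O(\varepsilon^2).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\underline y$ be a constant lower bound for $\log R_T$. Take a bounded solution of
\[
dy=-u\,p_j\,e^{-(y\vee\underline y)}dt-ch\,dB+\tfrac12(c-c^2)h^2dt,\qquad y_T=\log R_T .
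\]
Under $\Q^{(1-c)h/2}$ the process $y$ is a supermartingale, so $y\ge\underline y$. Then $R=e^y$ solves the equation. For any predictable $k$ with $\int_0^Tk^2dt<\infty$, Itô's formula gives
\begin{equation}\label{eq:ito}
d(\Gamma^kR)=-\Gamma^ku\,p_j\,dt+\Gamma^kR\,(k-ch)\,dB+\frac c2\Gamma^kR\,(k-h)^2dt .
\end{equation}

With $k=h$, this yields $\Gamma R\le R_0\Ec((1-c)h)$, and hence
\begin{equation}\label{eq:dom}
\Gamma\le K\,\Ec((1-c)h).
\end{equation}
The local submartingale $\Gamma$ is therefore of class (D), and the formula for $\Gamma_tR_t$ follows by localization. With $k\in\Zc$, \eqref{eq:ito} gives $R_0\le R_j(u)$. For the reverse inequality, set $h$ to zero once $\int h^2dt$ reaches a level $l$, and then truncate it. Remove the truncation, and then let $l\to\infty$. The corresponding processes $\Gamma^k$ converge to $\Gamma$ in $L^1(P_j\otimes\Q)$: the first limit holds because their moments are bounded, and the second because $\Gamma$ is of class (D). This proves (i).

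Apply \eqref{eq:ito} to $R'$ with $k=h$. Localization and monotone convergence give
\begin{equation}\label{eq:gap}
\Gamma_tR'_t=\E_t\int_{[t,T]}\Gamma u'\,dP_j-\frac c2\,\E_t\int_t^T\Gamma R'(h-h')^2ds ,
\end{equation}
which proves (ii).

For (iii), take $u'=u+\varepsilon\varphi$. By (i) and (ii), used in both directions, $x=\log(R'/R)$ is $O(\varepsilon)$ uniformly. It satisfies
\[
dx=O(\varepsilon)\,dt-c(h'-h)\big(dB-(1-c)h\,dt\big)+\tfrac12(c-c^2)(h'-h)^2dt .
\]
Under $\Q^{(1-c)h}$, the drift of $x^2$ is thus at least $\frac{c^2}2(h'-h)^2-K\varepsilon^2$ for small $\varepsilon$. So the expectation of $\int_0^T(h'-h)^2dt$ under that measure is $O(\varepsilon^2)$. By \eqref{eq:dom}, the last term of \eqref{eq:gap} at $t=0$ is $O(\varepsilon^2)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AEH} G. Alonso Alvarez, I. Ekren and L. Huang. Principal-agent problems with adverse selection: a stochastic target problem formulation. arXiv:2605.01080, 2026.
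\bibitem{BT} R. Bénabou and J. Tirole. Bonus culture: competitive pay, screening, and multitasking. \emph{J. Polit. Econ.} 124, 2016.
\bibitem{CCS} H. Castro-Pires, H. Chade and J. Swinkels. Disentangling moral hazard and adverse selection. \emph{Amer. Econ. Rev.} 114, 2024.
\bibitem{CS} H. Chade and E. Schlee. Optimal insurance with adverse selection. \emph{Theor. Econ.} 7, 2012.
\bibitem{CPT} J. Cvitanić, D. Possamaï and N. Touzi. Dynamic programming approach to principal-agent problems. \emph{Finance Stoch.} 22, 2018.
\bibitem{CWY} J. Cvitanić, X. Wan and H. Yang. Dynamics of contract design with screening. \emph{Management Sci.} 59, 2013.
\bibitem{GM} D. Gottlieb and H. Moreira. Simultaneous adverse selection and moral hazard. Working paper, 2013.
\bibitem{GL} J. Green and J.-J. Laffont. Partially verifiable information and mechanism design. \emph{Rev. Econ. Stud.} 53, 1986.
\bibitem{GH} S. Grossman and O. Hart. An analysis of the principal-agent problem. \emph{Econometrica} 51, 1983.
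\bibitem{HPZ} N. Hernández Santibáñez, D. Possamaï and C. Zhou. Bank monitoring incentives under moral hazard and adverse selection. \emph{J. Optim. Theory Appl.} 184, 2020.
\bibitem{HM} B. Holmström and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica} 55, 1987.
\bibitem{HP} Y. Hu and S. Peng. Solution of forward-backward stochastic differential equations. \emph{Probab. Theory Related Fields} 103, 1995.
\bibitem{Kaz} N. Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{Kob} M. Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Ann. Probab.} 28, 2000.
\bibitem{KP} D. Kršek and D. Possamaï. Randomisation with moral hazard: a path to existence of optimal contracts. arXiv:2311.13278, 2023.
\bibitem{Lue} D. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.
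\bibitem{MV} J. Martin and S. Villeneuve. A class of explicit optimal contracts in the face of shutdown. arXiv:2102.00001, 2021.
\bibitem{Mir} J. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. \emph{Rev. Econ. Stud.} 66, 1999.
\bibitem{Pac} N. Packham. Optimal contracts under competition when uncertainty from adverse selection and moral hazard are present. arXiv:1801.04080, 2018.
\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer, 1999.
\bibitem{San} Y. Sannikov. A continuous-time version of the principal-agent problem. \emph{Rev. Econ. Stud.} 75, 2008.
\bibitem{Sti} J. Stiglitz. Monopoly, non-linear pricing and imperfect information: the insurance market. \emph{Rev. Econ. Stud.} 44, 1977.
\bibitem{Sung} J. Sung. Optimal contracts under adverse selection and moral hazard: a continuous-time approach. \emph{Rev. Financ. Stud.} 18, 2005.
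\end{thebibliography}

\end{document}
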